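# Global Controllability to Steady States of the 2D Cahn–Hilliard–Oberbeck–Boussinesq System by One Localized Heat Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cahn–Hilliard–Oberbeck–Boussinesq system in a smooth bounded planar domain with insulated no-slip walls. Latent heat and capillarity are positive, and gravity is arbitrary and may vanish. The only control is a heat source, unrestricted in sign and size, supported in an arbitrary open set. We prove that, in any prescribed time, every finite-energy state can be driven arbitrarily close to every other one of the same mass, and exactly to every steady state of that mass. From a small distance $\delta$ to the steady state, a source of $L^2$-norm $\delta^{1/2-\varepsilon}$ suffices. At uniform states without gravity, the exponent cannot exceed $1/2$.

**2020 Mathematics Subject Classification.** 93B05, 93B07, 35Q35, 76D55

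**Keywords.** Cahn–Hilliard equation, Oberbeck–Boussinesq system, latent heat, capillary stress, global controllability, Carleman estimate.

**Table of Contents**

1. Introduction
2. Preliminaries
3. Generation of Stresses by Heating
4. Approximate Controllability
5. The Adjoint System
6. Exact Controllability

## 1. Introduction

In a diffuse-interface model of a binary fluid, temperature, composition and velocity form a chain. The temperature enters the chemical potential through the latent heat, and gradients of the composition push the fluid through surface tension. Peralta [21] combined these effects with buoyancy in the system

$$
\begin{cases}
\partial_t\phi+u\cdot\nabla\phi=m\Delta\mu,\qquad \mu=-\alpha\Delta\phi+\phi^3-\phi+l_c\theta,\\
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla\pi=\mathcal K(\mu-l_c\theta)\nabla\phi+(\alpha_1+\alpha_2\phi+\alpha_3\theta)g+y,\\
\operatorname{div}u=0,\\
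\partial_t(\theta-l_h\phi)+u\cdot\nabla(\theta-l_h\phi)-\kappa\Delta\theta=g\cdot u+z
\end{cases}\tag{1.1}
$$

in $(0,T)\times\Omega$, with

$$
\partial_n\phi=\partial_n\Delta\phi=\partial_n\theta=0,\qquad u=0\qquad\text{on }(0,T)\times\Gamma .\tag{1.2}
$$

Here $\phi$ is the order parameter, $u$ the velocity and $\theta$ the temperature. The constants $m,\alpha,\nu,\kappa,\mathcal K,l_c,l_h$ are positive, while $\alpha_i\in\mathbb R$ and $g\in\mathbb R^2$ are arbitrary. We assume that $\Omega\subset\mathbb R^2$ is bounded and connected, with a $C^\infty$ boundary $\Gamma$. A state has finite energy if $(\phi,u,\theta)\in H^1\times L^2\times L^2$, with $u$ solenoidal and tangent to $\Gamma$. The *mass* $\int_\Omega\phi$ is conserved for all controls.

In [21], the force $y$ and the heat source $z$ are used together to minimize the distance to a target. In this paper, we ask which targets can still be reached when the force is removed. We fix a nonempty open set $\omega\subset\Omega$ and allow only

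$$
y=0,\qquad z\in L^2((0,T)\times\omega),\tag{1.3}
$$

without pointwise constraints. Neither the phase nor the fluid is then controlled directly. If $g=0$ and the system is linearized at a uniform state, the velocity does not depend on $z$ at all. Nevertheless, the following hold for every $T>0$.

- From any finite-energy state, the states reached at time $T$ are dense among the finite-energy states of the same mass (Theorem 4.3).
- Every steady state of that mass is reached exactly (Theorem 6.3). It may be phase-separated, convecting or unstable.
- From a small distance $\delta$ to such a steady state, one can take $\|z\|_{L^2}\le\delta^{1/2-\varepsilon}$ (Theorem 6.2). At uniform states with $g=0$, some data require a cost of order $\delta^{1/2}$ (Theorem 6.4).

Exact controllability to time-dependent trajectories is not addressed.

For a single-phase planar Boussinesq fluid, local controllability by a heat source near states at rest was proved by Carreño [3]; see also [8]. Nersesyan and Rissel [20] obtained global approximate controllability on the torus. These results rely on buoyancy. Global controllability of the Cahn–Hilliard equation on the torus is studied in [9], approximate controllability of the Cahn–Hilliard–Navier–Stokes system by a finite-dimensional scalar forcing in [10], and local controllability of a one-dimensional Cahn–Hilliard–Burgers model in [2].

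The work closest in mechanism is that of Roy and Takahashi [22]. They control a nematic flow through a quadratic stress of the same form as the capillary stress. Their result is local, their target is constant, and their control acts directly on the field producing the stress. For the Navier–Stokes equations with no-slip walls, small-time global controllability by a localized force was recently proved by Huang, Liu and Zhuo [12] and by Liao, Lü, Wang and Zhang [16]; see also [11]. Those theorems do not cover (1.1)–(1.3). Here two further fields must be steered, and a localized capillary force has zero resultant and zero torque.

Our proof has three parts. First, oscillatory heating creates ripples in $\phi$ whose mean capillary stress is arbitrary, up to a pressure. This uses Nash's decomposition into rank-one tensors [19], in the spirit of the relaxation method of [1].

Second, such stresses can carry a nearby parcel of fluid into the heated region and bring it back, as in Coron's return method [4]. The idea of realizing this motion as the mean drift of oscillating potential flows that are small at the wall is due to [12]. We use explicit multipoles of high order, with coefficients taken from Bernstein polynomials. They are exponentially small near the wall, so the oscillations need no boundary layer.

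Third, we prove an observability inequality from the adjoint temperature and the adjoint strain rate alone. We then correct the error repeatedly on shrinking time intervals. Iterations of this type go back to [15], and one involving quadratic averaging appears in [16].

The paper is organized as follows. Section 2 contains the functional setting. Section 3 converts heat into stress, and Section 4 proves approximate controllability. Section 5 treats the adjoint system, and Section 6 proves the exact results.

## 2. Preliminaries

Let $X=L^2(\Omega)$ and $Y=H^1(\Omega)$. Let $H$ and $V$ be the usual spaces of solenoidal fields for the no-slip condition, and $P$ the Leray projection. We denote by $A_N$ and $A_S$ the Neumann and Stokes operators, and set $Y^s=D(A_N^{s/2})$ and $V^s=D(A_S^{s/2})$. We write
$$x^\perp=(-x_2,x_1),\quad x\wedge x'=x^\perp\cdot x',\quad \{f,f'\}=\nabla f\wedge\nabla f',\quad \mathrm Dv=\tfrac12(\nabla v+\nabla v^\top).$$

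We replace $\theta$ by the enthalpy $h=\theta-l_h\phi$, and put $U=(\phi,u,h)\in\mathcal H:=Y\times H\times X$. Set
$$a=m\alpha,\quad c=ml_c,\quad d=\kappa l_h,\quad\gamma=\mathcal K\alpha,\quad\beta_1=\alpha_2+\alpha_3l_h,\quad\beta_2=\alpha_3,$$
and $F(s)=m(s^3-s+l_cl_hs)$. Then (1.1)–(1.2) reads

$$
\partial_tU+\Lambda U=\mathcal N(U)+(0,y,z),\qquad U(0)=U_0,\tag{2.1}
$$

where $\Lambda U=(aA_N^2\phi+cA_Nh,\ \nu A_Su,\ \kappa A_Nh)$ and

$$
\mathcal N(U)=\begin{bmatrix}-A_NF(\phi)-\operatorname{div}(u\phi)\\ P[-\operatorname{div}(u\otimes u+\gamma\nabla\phi\otimes\nabla\phi)+(\beta_1\phi+\beta_2h)g]\\ -dA_N\phi-\operatorname{div}(uh)+g\cdot u\end{bmatrix}.
$$

On a time interval $J$ we use the spaces

$$
\begin{aligned}
\mathcal F&=L^2(J;Y^*\times V^*\times Y^*),\\
\mathcal W&=\{U\in L^2(J;Y^3\times V\times Y):\partial_tU\in\mathcal F\}\subset C(\bar J;\mathcal H),\\
\mathcal E&=L^\infty(J;\mathcal H)\cap L^4(J;W^{1,4}\times L^4\times L^4).
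\end{aligned}
$$

The norm of the last $L^4$-space is denoted by $\|\cdot\|_*$. By [21, Theorem 3.2], for all $U_0\in\mathcal H$ and $(0,y,z)\in\mathcal F$, problem (2.1) has a unique solution in $\mathcal W$.

Let $e^{-t\Lambda}U_0+\mathcal DG\in\mathcal W$ be the solution of $\partial_tU+\Lambda U=G$, $U(0)=U_0$. This system is triangular. The energy estimates and Ladyzhenskaya's inequality give, uniformly for $T\le T_0$,

$$
\|e^{-t\Lambda}U_0+\mathcal DG\|_{\mathcal E}\lesssim\|U_0\|_{\mathcal H}+\|G\|_{\mathcal F}.\tag{2.2}
$$

With $\mathcal Z=(Y^{5/4}\times V^{5/4})^*$ we also have

$$
\|\mathcal D(G_1,G_2,0)\|_{\mathcal E}\lesssim\|(G_1,G_2)\|_{L^4(0,T;\mathcal Z)}.\tag{2.3}
$$

Indeed, by the spectral theorem, $(e^{-taA_N^2},e^{-t\nu A_S})$ maps $\mathcal Z$ to $Y\times H$ with norm $O(t^{-5/8})$. It maps $\mathcal Z$ to $Y^{3/2}\times V^{1/2}\subset W^{1,4}\times L^4$ with norm $O(t^{-7/8})$. These kernels lie in $L^{4/3}$ and $L^1$, respectively.

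If $U,U'$ are bounded by $R$ in $L^\infty(J;\mathcal H)$ and $|J|\le1$, Hölder's inequality gives

$$
\|\mathcal N(U)-\mathcal N(U')\|_{\mathcal F}\lesssim(1+R)^2\big(|J|^{1/4}+\|U\|_*+\|U'\|_*\big)\|U-U'\|_{\mathcal E}.\tag{2.4}
$$

**Lemma 2.1.** *Given $R,T_0>0$, there are $C,\delta_*>0$ with the following property. Let $T\le T_0$, $\Xi\in\mathcal E$, $\|U^a\|_{\mathcal E}\le R$, and suppose that the defect $\delta=\|U^a-\Xi-\mathcal D\mathcal N(U^a)\|_{\mathcal E}$ is at most $\delta_*$. Then*

$$U=\Xi+\mathcal D\mathcal N(U)\tag{2.5}$$

*has a unique solution in $\mathcal E$, and $\|U-U^a\|_{\mathcal E}\le C\delta$.*

*Proof.* Divide $(0,T)$ into intervals $J$ on which $|J|^{1/4}+\|U^a\|_*$ is small. Their number is bounded in terms of $R$ and $T_0$. By (2.2) and (2.4), the equation for $U-U^a$ is a contraction on a small ball over each interval. Earlier intervals contribute at most a constant times the norm of $U-U^a$ on them. Induction gives existence and the estimate. The same subdivision gives uniqueness. □

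In particular, the solution of (2.1) depends continuously on $(U_0,y,z)$. We denote by $\mathcal R_T(U_0)\subset\mathcal H$ the set of values $U(T)$ obtained with the controls (1.3).

## 3. Generation of Stresses by Heating

### 3.1. Oscillating profiles

Let $O\subset\Omega$ be open, and let $S\in C_c^\infty((0,T)\times O)$ take values in the symmetric matrices. Put $\xi_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ for $j=1,2,3$. The matrices $\xi_j\otimes\xi_j$ form a basis of the symmetric matrices, and their sum is $\frac32I$. Write $-S/\gamma=\sum_js_j\,\xi_j\otimes\xi_j$.

Choose $A>0$ with $A^2\ge2\max_j\|s_j\|_\infty$, and $\chi\in C_c^\infty((0,T)\times O)$ equal to one on $\operatorname{supp}S$. With $b_j=\chi(2A^2+2s_j)^{1/2}$, define for $N\geq 1$

$$
\sigma=-N^{-3}\sum_jb_j\cos(N\xi_j\cdot x),\qquad\psi=\Delta\sigma,\qquad\zeta=c^{-1}(\partial_t\sigma+a\Delta^2\sigma).\tag{3.1}
$$

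Then $\partial_t\psi+a\Delta^2\psi=c\Delta\zeta$. Since $\nabla\psi=-\sum_jb_j\xi_j\sin(N\xi_j\cdot x)+O(N^{-1})$, we have

$$
\gamma\nabla\psi\otimes\nabla\psi=\tfrac32\gamma A^2\chi^2I-S+S_1+S_2.\tag{3.2}
$$

Here $S_2=O(N^{-1})$ uniformly, and $S_1$ is a combination of terms $b_ib_j\cos(N(\xi_i\pm\xi_j)\cdot x)$ with nonzero wave vectors.

Let $\Psi=(\psi,0,0)$ and $z_0\in L^2((0,T)\times O)$. Suppose that $\hat U=(\phi,u,\hat h)$ solves

$$
\hat U=e^{-t\Lambda}U_0+\Psi+\mathcal D\big[\mathcal N(\hat U)+(0,\ \beta_2P\zeta g,\ z_0-d\Delta\psi)\big].\tag{3.3}
$$

Substitution shows that $U=\hat U+(0,0,\zeta)$ solves (2.1) with $y=0$ and

$$
z=z_0+\partial_t\zeta-\kappa\Delta\zeta+u\cdot\nabla\zeta-d\Delta\psi\ \in L^2((0,T)\times O).\tag{3.4}
$$

Moreover, $U(T)=\hat U(T)$.

**Proposition 3.1.** *Let $U'$ solve (2.1) with controls $(P\operatorname{div}S,z_0)$. Then $U'(T)$ is a limit in $\mathcal H$ of final states obtained with $y=0$ and $z\in L^2((0,T)\times O)$.*

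*Proof.* We apply Lemma 2.1 to (3.3) with $U^a=U'+\Psi$, which is bounded in $\mathcal E$ uniformly in $N$. By (3.2), the defect is the norm of $\mathcal D(G_1,G_2,0)$, where

$$
\begin{aligned}
G_1&=-A_N\big(F(\phi'+\psi)-F(\phi')\big)-\operatorname{div}(u'\psi),\\
G_2&=P\big[-\operatorname{div}(S_1+S_2+\gamma\nabla\psi\otimes\nabla\phi'+\gamma\nabla\phi'\otimes\nabla\psi)+(\beta_1\psi+\beta_2\zeta)g\big].
\end{aligned}
$$

As $N\to\infty$, $\psi\to0$ uniformly, $\nabla\psi$ is bounded and tends weakly to zero, and $c\zeta=a\operatorname{div}\nabla\psi+O(N^{-3})$. Thus $(G_1,G_2)(t)\rightharpoonup0$ in $Y^*\times V^*$ for almost every $t$, and its norm is dominated by a fixed function in $L^4(0,T)$. The embedding $Y^*\times V^*\subset\mathcal Z$ is compact. By dominated convergence and (2.3), the defect tends to zero. Hence $\hat U(T)\to U'(T)$. □

### 3.2. Heat impulses

**Definition 3.2.** *A function $\zeta\in X$ is* available *if, for all $U_0\in\mathcal H$ and $\varepsilon>0$, there is $T\in(0,\varepsilon)$ such that $U_0+(0,0,\zeta)$ lies within distance $\varepsilon$ of $\mathcal R_T(U_0)$. An open set $O\subset\Omega$ is* available *if every $\zeta\in C_c^\infty(O)$ is.*

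Sums of available functions are available. By partitions of unity, so are unions of available sets.

The set $\omega$ is available. To see this, take $z=\zeta/T$ on $(0,T)$. Then (2.5) holds with
$$\Xi=e^{-t\Lambda}U_0+\tfrac tT(0,0,\zeta)-\mathcal D\big[\tfrac tT\Lambda(0,0,\zeta)\big].$$
As $T\to0$, $\Xi$ is bounded in $\mathcal E$, $\|\Xi\|_*\to0$, and $\Xi(T)\to U_0+(0,0,\zeta)$. Now use (2.4) and Lemma 2.1 with $U^a=\Xi$.

A compactly supported vector field will be called *balanced* if it is $L^2$-orthogonal to the rigid motions. Gradients of compactly supported functions are balanced, and so are divergences of compactly supported symmetric tensors.

**Proposition 3.3.** *Let $O$ be available and connected, and let $z\in L^2((0,T)\times O)$. Suppose that either $y=Pf$, where $f\in L^2((0,T)\times O)$ is balanced for almost every $t$, or $O=\Omega$ and $y\in L^2(0,T;V^*)$. Then the solution of (2.1) satisfies $U(T)\in\overline{\mathcal R_T(U_0)}$.*

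*Proof.* If $v\in L^2(0,T;V)$ annihilates every $\operatorname{div}S$ with $S$ as in Section 3.1, then $v(t)$ is a rigid motion on $O$. If $O=\Omega$, it is zero. In both cases $v$ annihilates $y$. By the Hahn–Banach theorem, $y$ is a limit in $L^2(0,T;V^*)$ of forces $P\operatorname{div}S$. By Proposition 3.1 and continuity, we may therefore assume that $y=0$ and $z\in C_c^\infty((0,T)\times O)$.

Let $t_i=iT/n$ and $\zeta_i=\int_{t_{i-1}}^{t_i}z\,dt$. Let $U^n$ evolve freely, except that it jumps by $(0,0,\zeta_i)$ at $t_i$. For large $n$ there is no jump at $T$. The function
$$Z^n(t)=\Big(0,\ 0,\ \sum_{t_i\le t}\zeta_i-\int_0^tz\Big)$$
tends to zero in $L^\infty(0,T;C^2)$, and $U^n$ solves (2.5) with
$$\Xi=e^{-t\Lambda}U_0+\mathcal D(0,0,z)+Z^n-\mathcal D\Lambda Z^n.$$
Lemma 2.1 gives $U^n(T)\to U(T)$.

For fixed $n$, approximate each jump by a very short controlled motion, and shorten the next free motion by the same time. Free solutions are continuous in time and in the data, so $U^n(T)\in\overline{\mathcal R_T(U_0)}$. □

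## 4. Approximate Controllability

### 4.1. The drift of oscillating multipoles

Fix $\rho>0$ and a point $x_*$ with $|x_*|=\rho$. Let $B_r=\{|x|<r\}$ and $\mathbb A=\{\rho/2<|x|<2\rho\}$. We construct flows that move $x_*$ into $B_\rho$ and are almost potential outside $B_\rho$. Throughout this section, $M=4^n$.

**Lemma 4.1.** *Let $K,\varepsilon_0>0$. There are $r\in(\rho/2,\rho)$ and, for all large $n$, solenoidal fields $e_n\in C_c^\infty((0,1)\times\mathbb A)$ with flows $\Phi_n(s)$ such that:*

1. *$\|e_n\|_{C^3(\mathbb R^3)}\le M^{30}$, and $e_n(s)$ is balanced for each $s$.*
2. *$\sup_s\|\Phi_n(s)-\mathrm{id}\|_{C^3}\le\varepsilon_0$, and $\Phi_n(1)$ converges uniformly to a smooth diffeomorphism $\Phi_*$ with $\Phi_*(x_*)\in B_\rho$.*
3. *$e_n=\nabla\pi_n+f_n+f_n'$ with $\pi_n,f_n,f_n'\in C_c^\infty((0,1)\times\mathbb A)$, where $f_n$ vanishes for $|x|\ge r$ and $\|f_n'\|_{C^3(\mathbb R^3)}\le M^{-K}$.*

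*Proof.* **Step 1.** *The drift.* Let $\ell$ be an integer, to be chosen in terms of $K$. Take $\rho/2<r_0<r<\rho$ with $(r_0/\rho)^{2\ell}>1/2$. Take $\eta\in C_c^\infty(\rho/2,2\rho)$ with $0\le\eta\le1$, $\eta(t)=r_0/t$ on $[r,3\rho/2]$, and $\eta\le2/3$ beyond $3\rho/2$. In polar coordinates, set
$$Z=\eta(|x|)e^{-i\vartheta},\qquad J_Z=\{\operatorname{Re}Z,\operatorname{Im}Z\}.$$
On $r\le|x|\le3\rho/2$, the function $Z$ is holomorphic, and $J_Z$ is positive and radial.

Let $\chi_0:[0,1]\to[0,1]$ be smooth, zero on $[0,\frac14]$ and one on $[\frac12,1]$. For $c_*\in\mathbb C$, define
$$b=\nabla^\perp\big(J_Z\operatorname{Re}(c_*Z)\,\chi_0(|Z|^{2\ell})\big).$$
The last factor equals one near $x_*$, so we can choose the argument of $c_*$ to make $b(x_*)\cdot x_*<0$. Next take $|c_*|\le1$ small. Then the flow of $b$ stays within $\varepsilon_0/2$ of the identity in $C^3$ up to time one, and its time-one map $\Phi_*$ sends $x_*$ into $B_\rho$.

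**Step 2.** *Decomposition into brackets.* The Bernstein polynomials
$$\sum_j\chi_0(j/n)\binom nj t^j(1-t)^{n-j}=\sum_{n/4\le j\le n}c_jt^j$$
converge to $\chi_0$ in $C^k[0,1]$ for every $k$ [17], and $\sum|c_j|\le3^n$. Replacing $\chi_0$ by them gives fields $b_n\to b$ in $C^\infty$. We have
$$J_ZZ|Z|^{2k}=\frac{i\,\{Z^{k+2},\bar Z^{k+1}\}}{2(k+1)(k+2)}.$$
Consequently $b_n=\sum_{i\le2n}\nabla^\perp\{A_i,\tilde A_i\}$, where each $A_i,\tilde A_i$ has the form $\operatorname{Re}(c'Z^k)$ with $|c'|\le3^n$ and $\ell n/4\le k\le\ell n+2$. For large $n$, their $C^{10}$-norms are at most $M$ on $\mathbb R^2$ and at most $M(2/3)^{\ell n/4}$ on $|x|\ge3\rho/2$.

**Step 3.** *The oscillation.* Divide $(0,1)$ into $2n$ equal intervals. By rescaling a fixed pair of functions, choose $p_i,\tilde p_i$ compactly supported in the $i$-th interval with $\int p_i\tilde p_i'=1$. Extend them with period one. With $\lambda=M^8$, put
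$$\Theta(s,x)=\lambda^{-1/2}\sum_i\big(p_i(\lambda s)\nabla^\perp A_i+\tilde p_i(\lambda s)\nabla^\perp\tilde A_i\big),\qquad e_n=\partial_s\Theta .$$
The bound in (1) follows. The fields are balanced because $\int x^\perp\cdot\nabla^\perp A_i=-2\int A_i=0$, and likewise for $\tilde A_i$.

By the Cauchy–Riemann equations, $\nabla^\perp\operatorname{Re}(c'Z^k)-\nabla\operatorname{Im}(c'Z^k)$ vanishes on $r\le|x|\le3\rho/2$. Its inner and outer parts give $f_n$ and $f_n'$. We get $\|f_n'\|_{C^3}\le M^{30}(2/3)^{\ell n/4}$, which proves (3) for large $\ell$.

**Step 4.** *Averaging.* This is the classical generation of brackets by oscillations [14]. The bracket of $\nabla^\perp A$ and $\nabla^\perp\tilde A$ is $\nabla^\perp\{A,\tilde A\}$. Hence the mean of $-(e_n\cdot\nabla)\Theta$ over a period is $b_n$. Write $-(e_n\cdot\nabla)\Theta=b_n+\partial_s\Theta'$, with $\Theta'$ periodic and $\Theta'(0)=0$. Then
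$$\frac d{ds}\big[(\mathrm{id}-\Theta-\Theta')\circ\Phi_n\big]=\big(b_n-(e_n\cdot\nabla)\Theta'\big)\circ\Phi_n .$$
The fields $\Theta$, $\Theta'$ and $(e_n\cdot\nabla)\Theta'$ are $O(n^2M^3\lambda^{-1/2})$ in $C^4(\mathbb R^2)$, uniformly in $s$. The map in brackets is therefore the flow of a field tending to $b$ in $C^4$. It follows that $\Phi_n$ tends to the flow of $b$ in $C^3$, which proves (2). □

### 4.2. Enlargement of the heated region

**Proposition 4.2.** *Suppose that $B_\rho$ is available and $\overline{B_{3\rho}}\subset\Omega$. Then every $x_*\in\partial B_\rho$ has an available neighborhood.*

*Proof.* We show that $\zeta\circ\Phi_*$ is available for every $\zeta\in C_c^\infty(B_\rho)$. The neighborhood is then $\Phi_*^{-1}(B_\rho)$. After an arbitrarily short free evolution, we may assume that $U_0\in Y^3\times V\times Y$.

Below, $n$ is large and is omitted from the notation. In expressions $M^C$, the exponent is an absolute constant, **independent of $K$**. Multiplicative constants are absorbed in one power of $M$.

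**Step 1.** *Choice of the controls.* Extend $e$ by zero to $[1,2]$ and by $e(s)=-e(3-s)$ to $[2,3]$. Then $\Phi(s)=\Phi(3-s)$. Let $s=t/\varepsilon$ for $0\le t\le3\varepsilon$, and write
$$u=w+\varepsilon^{-1}e,\qquad\varpi=\operatorname{curl}w.$$
The momentum equation acquires the balanced term
$$\varepsilon^{-2}\big(\partial_se+\operatorname{div}(e\otimes e)\big)+\varepsilon^{-1}\operatorname{div}(e\otimes w+w\otimes e-2\nu\mathrm De).$$
Up to the gradient of a compactly supported function, this equals $\varepsilon^{-1}\varpi e^\perp+G[f]+G[f']$, where
$$G[f]=\varepsilon^{-2}\big(\partial_sf+(\operatorname{curl}f)e^\perp\big)+\varepsilon^{-1}\big((\operatorname{curl}f)w^\perp-\nu\nabla^\perp\operatorname{curl}f\big).$$

Let $R$ be a projection of rank three whose kernel consists of the fields orthogonal to the rigid motions and whose range lies in $C_c^\infty(B_{\rho/4})^2$. Let $\chi_1(s)$ increase smoothly from $0$ to $1$ within $(1,2)$. We choose
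$$y=P(1-R)G[f],\qquad z=\varepsilon^{-1}\chi_1'(s)\zeta .$$
Once $w$ is known, these controls satisfy the hypotheses of Proposition 3.3 with $O=B_\rho$. The equation for $\tilde U=(\phi,w,h)$ is

$$
\mathcal L\tilde U=\mathcal N(\tilde U)+\big(0,\ -P(1-R)G[f'],\ \varepsilon^{-1}g\cdot e+z\big),\tag{4.1}
$$

where
$$\mathcal L\tilde U=\partial_t\tilde U+\Lambda\tilde U+\varepsilon^{-1}\big(e\cdot\nabla\phi,\ P(1-R)(\varpi e^\perp),\ e\cdot\nabla h\big).$$

**Step 2.** *A polynomial bound for $\mathcal L^{-1}$.* Since $\mathcal L$ is a lower-order perturbation of $\partial_t+\Lambda$, the problem $\mathcal LE=G\in\mathcal F$, $E(0)=0$, has a unique solution $E=(\phi,w,h)\in\mathcal W$. We claim that, for small fixed $\varepsilon_0$ and $\varepsilon\le M^{-C}$,

$$\|E\|_{\mathcal E}\le M^C\|G\|_{\mathcal F}.\tag{4.2}$$

The transport term drops out of the energy identity for $h$. In the equation for $\phi$, composition with $\Phi$ removes the transport term and replaces $\Delta$ by
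$$\Delta_\Phi=\operatorname{div}\big((\nabla\Phi^\top\nabla\Phi)^{-1}\nabla\,\cdot\big).$$
Since $\Phi=\mathrm{id}$ near $\Gamma$, the operator $\Delta_\Phi-\Delta$ has norm $O(\varepsilon_0)$ from $Y^3$ to $Y$ and from $Y$ to $Y^*$. The perturbation is absorbed by the $L^\infty(Y)\cap L^2(Y^3)$ estimate for $\partial_t+aA_N^2$, however fast $\Phi$ varies in time. This proves (4.2) for $\phi$ and $h$.

For $w$, take $\chi_2\in C_c^\infty(\{\rho/4<|x|<3\rho\})$ equal to one on $\mathbb A$. Then
$$(\partial_t+\varepsilon^{-1}e\cdot\nabla-\nu\Delta)(\chi_2\varpi)=\chi_2\operatorname{curl}G_2-2\nu\operatorname{div}(\varpi\nabla\chi_2)+\nu\varpi\Delta\chi_2 .$$
The right side is bounded in $H^{-2}(\mathbb R^2)$ by $C(\|G_2\|_{V^*}+\|w\|_H)$. Also, $\Delta_\Phi-\Delta$ is $O(\varepsilon_0)$ from $L^2$ to $H^{-2}$. The same perturbation argument gives

$$
\|\chi_2\varpi\|_{L^\infty(H^{-1})}\lesssim\|G\|_{\mathcal F}+\varepsilon^{1/2}\|w\|_{L^\infty(H)}.\tag{4.3}
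$$

For solenoidal $w\in H^1$ one has $\int(\operatorname{curl}w)\,e^\perp\cdot w=\int w\otimes w:\nabla e$. Let $w_1=\nabla^\perp\Delta_D^{-1}(\chi_2\varpi)$, where $\Delta_D$ is the Dirichlet Laplacian. The quadratic form vanishes at $w-w_1$, whose curl is zero on $\mathbb A$. Moreover, $\|w_1\|_{L^2}\lesssim\|\chi_2\varpi\|_{H^{-1}}\lesssim\|w\|_H$. Estimating the finite-rank term directly, we obtain
$$\big|\big((1-R)(\varpi e^\perp),w\big)\big|\le M^C\|\chi_2\varpi\|_{H^{-1}}\|w\|_H .$$
The energy identity and (4.3) now yield
$$\|w\|^2_{L^\infty(H)\cap L^2(V)}\lesssim\|G\|_{\mathcal F}^2+M^C\big(\|G\|_{\mathcal F}+\varepsilon^{1/2}\|w\|_{L^\infty(H)}\big)\|w\|_{L^\infty(H)}.$$
This proves (4.2).

**Step 3.** *An approximate solution.* With $\varpi_0=\operatorname{curl}u_0$, set

$$
\begin{aligned}
\phi^a&=\phi_0\circ\Phi^{-1},\qquad h^a=\big(h_0-g\cdot x+\chi_1\,\zeta\circ\Phi(1)\big)\circ\Phi^{-1}+g\cdot x,\\
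w^0(s)&=u_0-\int_0^sP(1-R)\big((\varpi_0\circ\Phi^{-1})e^\perp\big)\,ds'.
\end{aligned}
$$

Outside $B_{\rho/4}$ we have $\operatorname{curl}w^0=\varpi_0\circ\Phi^{-1}$. Therefore $\partial_sw^0+P(1-R)((\operatorname{curl}w^0)e^\perp)=0$ and $\|w^0\|_{H^1}\le M^C$. By symmetry in time, $w^0(3)=u_0$.

Near $\Gamma$, the field $w^0-u_0$ is a harmonic gradient tangent to $\Gamma$. It and its $s$-derivative are bounded there by $M^C$ in $C^2$. Write it as $\nabla^\perp\Upsilon$ near each component of $\Gamma$, with $\Upsilon|_\Gamma=0$. Following Kato [13], let
$$w^a=w^0-w^K,\qquad w^K=\nabla^\perp\big(\chi_3(\varepsilon^{-1/2}\operatorname{dist}(\cdot,\Gamma))\Upsilon\big),$$
where $\chi_3$ is a cutoff equal to one near zero. Then $w^a\in V$. The corrector is supported in a strip of width $O(\varepsilon^{1/2})$, disjoint from $\mathbb A$, on which
$$|w^K|+|\partial_sw^K|+\varepsilon^{1/2}|\nabla w^K|\le M^C.$$
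Thus $\|w^a\|_V\le M^C\varepsilon^{-1/4}$, and Hardy's inequality gives $\|\partial_sw^K\|_{V^*}\le M^C\varepsilon^{3/4}$.

For $U^a=(\phi^a,w^a,h^a)$ we conclude that $\|U^a\|_{L^\infty(\mathcal H)}\le M^C$ and $\|U^a\|_*\le M^C\varepsilon^{1/4}$. The residual
$$\mathcal LU^a-(0,0,\varepsilon^{-1}g\cdot e+z)=\Lambda U^a-(0,\varepsilon^{-1}\partial_sw^K,0)$$
has norm at most $M^C\varepsilon^{1/4}$ in $\mathcal F$.

**Step 4.** *Conclusion.* Applying $\mathcal L^{-1}$ turns (4.1) into a fixed point equation for $E=\tilde U-U^a$. By (2.4) and (4.2), the image of zero has norm at most $M^C(\varepsilon^{1/4}+\varepsilon^{-2}M^{-K})$. On the ball $\|E\|_{\mathcal E}\le\varepsilon^{1/8}$, the Lipschitz constant is at most $M^C(\varepsilon^{1/8}+\varepsilon^{-2}M^{-K})$.

Take $\varepsilon=M^{-K/3}$ and fix $K$ large. The map is then a contraction of this ball. Since $U^a(3\varepsilon)=U_0+(0,0,\zeta\circ\Phi_n(1))$, the final states converge to $U_0+(0,0,\zeta\circ\Phi_*)$ as $n\to\infty$. They belong to $\overline{\mathcal R_{3\varepsilon}(U_0)}$ by Proposition 3.3. □

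**Theorem 4.3.** *For every $T>0$ and $U_0\in\mathcal H$, the closure of $\mathcal R_T(U_0)$ is the set of all states in $\mathcal H$ having the mass of $U_0$.*

*Proof.* Let $O\supset\omega$ be the largest available set. If $O\ne\Omega$, then $\partial O\cap\Omega$ is nonempty. Take a point of $O$ close to it. The largest ball in $O$ centered at that point touches $\partial O$, and its closed triple lies in $\Omega$. This contradicts Proposition 4.2. Hence $\Omega$ is available.

Let $U_1$ have the mass of $U_0$. The curve
$$U^a(t)=(1-t/T)e^{-t\Lambda}U_0+(t/T)e^{-(T-t)\Lambda}U_1$$
belongs to $\mathcal W$ and has constant mass. Its residual $G=\partial_tU^a+\Lambda U^a-\mathcal N(U^a)\in\mathcal F$ thus satisfies $\langle G_1,1\rangle=0$. We can approximate $G_1$ in $L^2(Y^*)$ by $c\Delta\zeta$, with $\zeta\in C_c^\infty(0,T;Y^2)$.

By Lemma 2.1, the solution $\hat U$ with source $(c\Delta\zeta,G_2,G_3)$ ends close to $U_1$. The function $\hat U+(0,0,\zeta)$ has the same endpoints and solves (2.1) with
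$$y=G_2-\beta_2P\zeta g,\qquad z=G_3+\partial_t\zeta-\kappa\Delta\zeta+\operatorname{div}(u\zeta).$$
Approximate $z$ in $L^2(Y^*)$ by square-integrable functions, and apply Proposition 3.3 with $O=\Omega$. □

## 5. The Adjoint System

Fix a *steady state* $\bar U=(\bar\phi,\bar u,\bar h)$, that is, a solution in $Y^3\times V\times Y$ of $\Lambda\bar U=\mathcal N(\bar U)$. Uniform states at rest are examples. If $\alpha_2g=0$, so is every Neumann solution of $-\alpha\Delta\phi+\phi^3-\phi=\text{const}$, together with $u=0$ and constant $\theta$.

By elliptic regularity, $\bar U$ is smooth on $\bar\Omega$. It is also analytic in $\Omega$. Indeed, introduce a local stream function, take the curl of the second equation, and apply $\Delta$ to the third. The principal part becomes $\Delta^2$ times an invertible triangular matrix. Smooth solutions of an elliptic system that is analytic in all its arguments are analytic in the interior [18].

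We can therefore choose balls $B\Subset B'\Subset\omega$ so that one of the following holds:

- **(a)** $\nabla\bar\phi\ne0$ on $\bar B$.
- **(b)** $\bar\phi$ is constant. In this case the first equation makes $\bar h$ constant, and testing the second with $\bar u$ gives $\bar u=0$.

Let $\mathcal X$ be the subspace of $X\times H\times X$ whose first component has mean zero, with norm $\|\cdot\|$. Let $\mathcal A=-\Lambda+\mathcal N'(\bar U)$, with domain $\mathcal X\cap(Y^4\times V^2\times Y^2)$. The triangular operator $\Lambda$ is sectorial, and $\mathcal N'(\bar U)$ has relative bound zero. Hence $\mathcal A$ and $\mathcal B:=\mathcal A^*$ generate analytic semigroups and have compact resolvents.

**Lemma 5.1.** *If $W=(p,v,q)\in D(\mathcal B)$, then $p\in H^4\cap Y^2$, $v\in V^2$, $q\in Y^2$, and*

$$
\mathcal BW=\begin{bmatrix}-a\Delta^2p+F'(\bar\phi)\Delta p+d\Delta q+\bar u\cdot\nabla p-2\gamma\operatorname{div}(\mathrm Dv\nabla\bar\phi)+\beta_1g\cdot v\\ P[\nu\Delta v+2\mathrm Dv\,\bar u-p\nabla\bar\phi+q(g-\nabla\bar h)]\\ \kappa\Delta q+c\Delta p+\bar u\cdot\nabla q+\beta_2g\cdot v\end{bmatrix},\tag{5.1}
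$$

*the first row being taken modulo constants. Moreover, $a\partial_n\Delta p=-2\gamma(\mathrm Dv\nabla\bar\phi)\cdot n$ on $\Gamma$, and*

$$\|W\|_{H^{2k}}\le C_k\sum_{j\le k}\|\mathcal B^jW\|\qquad\text{for }W\in D(\mathcal B^k).\tag{5.2}$$

*Proof.* We use $|(\mathcal AE,W)|\lesssim\|E\|$ with one nonzero component of $E$ at a time. The first component gives $p\in Y^2$. The second gives $v\in V$ and then $v\in V^2$. The third gives $q\in Y$ and then $q\in Y^2$. Returning to the first, $\Delta p$ solves by transposition the stated Neumann problem, with data in $L^2(\Omega)$ and $H^{1/2}(\Gamma)$. Hence $p\in H^4$.

If $W\in H^{j+3}\times H^{j+1}\times H^{j+1}$ and $\mathcal BW\in H^j$, elliptic regularity gains one derivative for $v$, $q$ and $p$, in this order. Induction gives (5.2). □

Consequently, $W(t)=e^{t\mathcal B}W_0$ satisfies

$$\|\partial_t^jW(t)\|_{H^{2k}}\le C_{j,k}\,t^{-j-k}\|W_0\|,\qquad0<t\le1.\tag{5.3}$$

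The observation dual to a stress and a heat source is
$$\mathcal OW=(\mathrm Dv,q)|_B.$$
We first estimate $W$ from the larger observation $(\nabla p,\nabla v,q)|_B$, and then remove the extra terms.

### 5.1. A Carleman estimate

**Lemma 5.2.** *There is $\varrho\in C^\infty(\bar\Omega)$, with $\varrho|_\Gamma=0$ and $\varrho\gtrsim\operatorname{dist}(\cdot,\Gamma)$, such that the norm $[f]=\|e^{\tau\varrho}f\|_{L^2(\Omega)}$ satisfies*

$$
\tau^{3/2}[f]+\tau^{1/2}[\nabla f]\lesssim[(\Delta-\varkappa)f]+\tau^{1/2}\|\partial_nf\|_{L^2(\Gamma)}+e^{C\tau}\|f\|_{L^2(B)}
$$

*for all large $\tau$, all $f\in H^2(\Omega)$, and all $\varkappa\in\mathbb C$ with $-\operatorname{Re}\varkappa\le|\operatorname{Im}\varkappa|$. If $\partial_nf=0$, the term $\tau^{-1/2}[\Delta f]$ may be added on the left.*

*Proof.* We use the two-weight method of Fursikov and Imanuvilov [7]. As there, take a smooth $\eta$, positive in $\Omega$ and zero on $\Gamma$, with $\nabla\eta\ne0$ on $\bar\Omega\setminus B$. Put $\varrho=e^{\lambda\eta}-1$.

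**Step 1.** *Homogeneous boundary data.* Let $\partial_nf=0$. For either sign, set
$$\varphi=\tau(e^{\pm\lambda\eta}-1),\qquad s=\tau\lambda e^{\pm\lambda\eta},\qquad w=e^\varphi f.$$
In this step $C$ is independent of $\lambda$, and $\tau$ is large in terms of $\lambda$. We have $e^\varphi(\Delta-\varkappa)f=\mathsf Sw+\mathsf Aw$, where
$$\mathsf S=\Delta+|\nabla\varphi|^2-\operatorname{Re}\varkappa,\qquad\mathsf A=-2\nabla\varphi\cdot\nabla-\Delta\varphi-i\operatorname{Im}\varkappa .$$
On $\Gamma$ we have $w=f$ and $\partial_nw=f\partial_n\varphi$. Integration by parts gives

$$
\begin{aligned}
2\operatorname{Re}(\mathsf Sw,\mathsf Aw)={}&\int_\Omega4\nabla^2\varphi(\nabla w,\nabla\bar w)+\big(4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi\big)|w|^2\\
&+\int_\Gamma2\partial_n\varphi\Big(|\nabla_\Gamma f|^2+\big(\operatorname{Re}\varkappa-2|\partial_n\varphi|^2-\Delta\varphi\big)|f|^2\Big)+\partial_n\Delta\varphi\,|f|^2 .
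\end{aligned}
$$

Since $\nabla^2\varphi=\lambda s\nabla\eta\otimes\nabla\eta\pm s\nabla^2\eta$, the interior integral is at least
$$\int_\Omega(4\lambda|\nabla\eta|^4-C)s^3|w|^2-Cs|\nabla w|^2.$$
On $\Gamma$, $\partial_n\varphi=\pm\tau\lambda\partial_n\eta$ and $\Delta\varphi=\tau\lambda^2|\nabla\eta|^2\pm\tau\lambda\Delta\eta$. The sum of the boundary integrals over the two signs is therefore bounded by $C\int_\Gamma s^2|w|^2$.

Next, $\operatorname{Im}(\mathsf Aw,sw)$ gives
$$|\operatorname{Im}\varkappa|\int s|w|^2\le\|\mathsf Aw\|\,\|sw\|+C\int s^2|w||\nabla w|.$$
Insert this in $\operatorname{Re}(\mathsf Sw,sw)$, using $-\operatorname{Re}\varkappa\le|\operatorname{Im}\varkappa|$. Together with the trace inequality $\int_\Gamma s^2|w|^2\le C\int s^2(|w||\nabla w|+\lambda|w|^2)$, this yields
$$\int_\Omega s|\nabla w|^2+\int_\Gamma s^2|w|^2\le C\int_\Omega s^3|w|^2+C_\lambda\tau^{-1}\big(\|\mathsf Sw\|^2+\|\mathsf Aw\|^2\big).$$
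Now sum $\|\mathsf Sw+\mathsf Aw\|^2$ over both signs and fix $\lambda$ large. The weight with the plus sign is the larger one, so

$$\tau^{3/2}[f]+\tau^{1/2}[\nabla f]\lesssim[(\Delta-\varkappa)f]+\tau^{3/2}[1_Bf].\tag{5.4}$$

**Step 2.** *General boundary data.* Let $K_0$ be a large constant, and suppose first that $|\varkappa|\ge K_0\tau^2$. Test $(\Delta-\varkappa)f$ with $e^{2\tau\varrho}\bar f$. Since $|\arg\varkappa|\le3\pi/4$, the trace inequality gives

$$|\varkappa|[f]+|\varkappa|^{1/2}[\nabla f]\lesssim[(\Delta-\varkappa)f]+|\varkappa|^{1/4}\|\partial_nf\|_{L^2(\Gamma)}.\tag{5.5}$$

This implies the first assertion in this range.

If $|\varkappa|\le K_0\tau^2$, solve $(\Delta-K_0\tau^2)f_1=0$ with $\partial_nf_1=\partial_nf$. By (5.5), $\tau^2[f_1]+\tau[\nabla f_1]\lesssim\tau^{1/2}\|\partial_nf\|_{L^2(\Gamma)}$. Now apply (5.4) to $f-f_1$. In both ranges, the last assertion follows from $[\Delta f]\le[(\Delta-\varkappa)f]+|\varkappa|[f]$. □

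**Proposition 5.3.** *There are $C,\varepsilon_1>0$ with the following property. Let $0<T\le1$, let $n\ge40$ be an integer, and put $J=[T/4,3T/4]$ and $J'=[T/2-T/n,T/2+T/n]$. If $\tau\ge C$ and $r:=n/T\le\varepsilon_1\tau^{6/5}$, then $W(t)=e^{t\mathcal B}W_0$ satisfies*

$$
\|W\|_{L^2(J';\mathcal X)}\le e^{C\tau}\Big(\|(\nabla p,\nabla v,q)\|_{H^3(J\times B)}+2^{-n}\|W\|_{L^2(J;H^1)}\Big).
$$

*Proof.* Let $\mathfrak e$ denote the right side, with a varying constant $C$. Let $b(t)=\cos(2\pi(t-T/2)/T)$ on $J$, and $b=0$ elsewhere. Then $b^n\ge1/2$ on $J'$. From now on, $p,v,q$ are the components of $b^nW$, $\varpi=\operatorname{curl}v$, and all norms include the $L^2$-norm in $t\in\mathbb R$.

**Step 1.** *Unweighted estimates.* Put $\mathfrak m=\|b^nW\|+2^{-n}\|1_JW\|$. We have

$$b^{n-j}\le2^j(b^n+2^{-n}).\tag{5.6}$$

For $Z$ compactly supported in time, sectoriality and Plancherel's theorem give $\|\mathcal BZ\|\lesssim\|(\partial_t-\mathcal B)Z\|+\|Z\|$. Apply this to $b^{n-1}W$ and then to $b^n\mathcal BW$. By (5.2) and (5.6),
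$$\|v\|_{L^2(H^2)}\lesssim r\,\mathfrak m,\qquad\|v\|_{L^2(H^4)}\lesssim r^2\mathfrak m.$$
The trace inequality, interpolation and Lemma 5.1 yield

$$\|\partial_n\varpi\|_{L^2(\mathbb R\times\Gamma)}+\|\partial_n\Delta p\|_{L^2(\mathbb R\times\Gamma)}\lesssim r^{5/4}\mathfrak m.\tag{5.7}$$

This treatment of the boundary terms follows the idea of [5].

**Step 2.** *Weighted estimates.* A tilde denotes subtraction of the mean over $B$. Since $\Delta v=\nabla^\perp\varpi$ and $v|_\Gamma=0$, we have $\|\partial_nv\|_{L^2(\mathbb R\times\Gamma)}\lesssim[\nabla\varpi]$. Lemma 5.2 with $\varkappa=0$ gives

$$\tau[\tilde v]+[\nabla v]\lesssim[\nabla\varpi]+\mathfrak e,\qquad\tau^{3/2}[\tilde p]+\tau^{1/2}[\nabla p]\lesssim[\Delta p]+\mathfrak e.\tag{5.8}$$

We now use $(\partial_t-\mathcal B)(b^nW)=(b^n)'W$. Take the curl of the second row, and subtract from the other two rows their means over $B$. This replaces $g\cdot v$ by $g\cdot\tilde v$. The means of the other terms in (5.1) contribute only to $\mathfrak e$. The source term is handled by (5.6).

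Take the Fourier transform in time, with variable $\sigma$, and apply Lemma 5.2 with $\varkappa=i\sigma/\nu$ and $\varkappa=i\sigma/\kappa$. We obtain

$$
\begin{aligned}
\tau^{3/2}[\varpi]+\tau^{1/2}[\nabla\varpi]&\lesssim[\nabla\varpi]+[\nabla v]+[\nabla p]+[\nabla q]+r[\varpi]+\tau^{1/2}r^{5/4}\mathfrak m+\mathfrak e,\\
\tau^2[\tilde q]+\tau[\nabla q]+[\Delta q]&\lesssim\tau^{1/2}\big([\Delta p]+[\nabla q]+[\tilde v]+r[\tilde q]\big)+\mathfrak e .
\end{aligned}
$$

Here we used $\operatorname{curl}(2\mathrm Dv\,\bar u)=\bar u\cdot\nabla\varpi+O(|\nabla v|)$.

For the first row, factor $i\sigma+a\Delta^2=a(\Delta-\varkappa)(\Delta+\varkappa)$, with $\varkappa^2=-i\sigma/a$. Both $\pm\varkappa$ lie in the sector of Lemma 5.2. Apply the lemma to $(\Delta\pm\varkappa)\tilde p$ and add the results:
$$\tau^{3/2}[\Delta p]\lesssim[\Delta q]+[\Delta p]+[\nabla p]+[\nabla\varpi]+[\nabla v]+[\tilde v]+r[\tilde p]+\tau^{1/2}r^{5/4}\mathfrak m+\mathfrak e .$$

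**Step 3.** *Absorption.* Let
$$\mathfrak L=\tau^{3/2}[\varpi]+\tau^{1/2}[\nabla\varpi]+\tau^2[\tilde q]+\tau[\nabla q]+\tau^{3/2}[\Delta p].$$
Substitute the bound for $[\Delta q]$ into the last estimate and use (5.8). This gives
$$\mathfrak L\lesssim(\tau^{-1/2}+r\tau^{-3/2})\mathfrak L+\tau^{1/2}r^{5/4}\mathfrak m+\mathfrak e .$$

For vector fields $\chi\in H^2\cap H_0^1$, the bound $\varrho\gtrsim\operatorname{dist}(\cdot,\Gamma)$ gives
$$|(v,\Delta\chi)|=|(\varpi,\operatorname{curl}\chi)|\lesssim[\varpi]\,\|e^{-\tau\varrho}\nabla\chi\|\lesssim\tau^{-1/2}[\varpi]\,\|\chi\|_{H^2}.$$
Hence $\|v\|\lesssim\tau^{-1/2}[\varpi]$. Also $\|p\|\le[\tilde p]$ and $\|q\|\lesssim[\tilde q]+\mathfrak e$. Therefore $\mathfrak m\lesssim\tau^{-2}\mathfrak L+\mathfrak e$. Since $\tau^{-3/2}r^{5/4}\le\varepsilon_1^{5/4}$, all terms in $\mathfrak L$ on the right are absorbed. We conclude that $\mathfrak m\lesssim\mathfrak e$. □

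### 5.2. Reduction of the observation

The quantity $\mathcal OW$ does not determine $\nabla p$ locally. In case (b), for instance, it does not see harmonic functions $p$. The next lemma shows that a fixed polynomial in $\mathcal B$ removes what is missed.

Let $\mathcal D^\infty=\bigcap_jD(\mathcal B^j)$. Call a linear map $L$ from $\mathcal D^\infty$ to smooth functions on $\bar B$ *observed* if for every $s$ there is $k$ such that
$$\|LW\|_{H^s(B)}\lesssim\sum_{j\le k}\|\mathcal O\mathcal B^jW\|_{H^k(B)}.$$
This property is preserved by differential operators with smooth coefficients and by the substitution $W\mapsto\mathcal BW$.

**Lemma 5.4.** *Let $\mathcal JW=(\nabla p,\operatorname{curl}v)|_B$. There is a nonconstant polynomial $Q$ such that $\mathcal JQ(\mathcal B)$ is observed. Moreover,*

$$\|W\|\lesssim\|Q(\mathcal B)W\|+\sum_{j<\deg Q}\|\mathcal O\mathcal B^jW\|_{L^2(B)}\qquad(W\in\mathcal D^\infty).\tag{5.9}$$

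*Proof.* **Step 1.** *Reduction to finite dimension.* Second derivatives of $v$ are combinations of first derivatives of $\mathrm Dv$, so $\nabla^2v$ is observed. The third row of (5.1) then shows that $\nabla^2\Delta p$ is observed, because $c\ne0$. We claim that there is a finite-dimensional space $\mathcal M\subset C^\infty(\bar B)^3$, with $L^2$-orthogonal projection $\Pi$, such that $(1-\Pi)\mathcal J\mathcal B$ is observed.

In case (b), the Hessians of the first and second components of $\mathcal BW$ are observed. We take for $\mathcal M$ the constants.

In case (a), apply $\nabla\operatorname{curl}$ to the second row of (5.1). This shows that $\nabla(\nabla p\wedge\nabla\bar\phi)$ is observed. A trace-free symmetric tensor on $\mathbb R^2$ vanishes if its contraction with $\nabla^\perp\bar\phi\neq0$ vanishes. Hence, for $k\ge4$, $\nabla^kp$ is a linear combination with smooth coefficients of
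$$\nabla^{k-1}(\nabla p\wedge\nabla\bar\phi),\qquad\nabla^{k-2}\Delta p,\qquad\nabla p,\dots,\nabla^{k-1}p.$$
Consider the operator
$$(\nabla p,\varpi)\mapsto\big(\nabla(\nabla p\wedge\nabla\bar\phi),\ \nabla^2\Delta p,\ \nabla\varpi\big)$$
from such pairs in $H^s(B)$ to $H^{s-1}\times H^{s-3}\times H^{s-1}$, for $s\ge3$. By the preceding relation and Rellich's theorem, it has closed range and a finite-dimensional kernel $\mathcal M$. The kernel consists of smooth functions and does not depend on $s$. Thus $(1-\Pi)\mathcal J$ is observed, and the claim follows.

**Step 2.** *The polynomial.* The matrix $\nabla v$ is determined by $\mathrm Dv$ and $\operatorname{curl}v$. By (5.1), there is therefore a differential operator $\mathcal P$ such that $\mathcal J\mathcal B-\mathcal P\mathcal J$ is observed. Set $\mathcal Y=\Pi\mathcal J\mathcal B$. By Step 1, $\mathcal Y\mathcal B-\Pi\mathcal P\mathcal Y$ is observed.

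Let $Q_0$ be the characteristic polynomial of $\Pi\mathcal P|_{\mathcal M}$. By the Cayley–Hamilton theorem, $\mathcal YQ_0(\mathcal B)$ is observed. We take $Q(t)=tQ_0(t)$.

**Step 3.** *Proof of (5.9).* We use Fattorini's test [6]. If (5.9) fails, compactness of the resolvent gives $W\ne0$ with $Q(\mathcal B)W=0$ and $\mathcal O\mathcal B^jW=0$ for $j<\deg Q$. The complex span of these $\mathcal B^jW$ is invariant under $\mathcal B$. It thus contains an eigenfunction $(p,v,q)$ with $\mathrm Dv=0$ and $q=0$ on $B$.

This eigenfunction is analytic in $\Omega$, by the argument used for $\bar U$. Hence $q=0$ and $\mathrm Dv=0$ in $\Omega$, and so $v=0$. The third row of (5.1) gives $\Delta p=0$. Since $p\in Y^2$ has mean zero, $p=0$, which is a contradiction. □

**Theorem 5.5.** *There is $C$ such that, for $0<T\le1$, $\tau\ge CT^{-5}$ and $W(t)=e^{t\mathcal B}W_0$,*
$$\|W(T)\|\le e^{C\tau}\|\mathcal OW\|_{L^2((T/4,3T/4)\times B)}+e^{-\tau}\|W_0\|.$$

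*Proof.* We have $\|W(T)\|\lesssim|J'|^{-1/2}\|W\|_{L^2(J';\mathcal X)}$. Use (5.9), apply Proposition 5.3 to the solution $Q(\mathcal B)W$, and then use Lemma 5.4 and (5.3). Since $\mathcal B^jW=\partial_t^jW$, we get for a fixed $s$
$$\|W(T)\|\le e^{C\tau}\big(\|\mathcal OW\|_{H^s(J\times B)}+2^{-n}\|W_0\|\big).$$
Take $n=\lceil C'\tau\rceil$ with $C'$ large. The condition $n/T\le\varepsilon_1\tau^{6/5}$ holds when $\tau\ge CT^{-5}$. Interpolation and (5.3) give
$$\|\mathcal OW\|_{H^s(J\times B)}\lesssim T^{-C}\|\mathcal OW\|_{L^2(J\times B)}^{1/2}\|W_0\|^{1/2}.$$
Young's inequality completes the proof. □

### 5.3. Control of the linearized system

For $G\in\mathcal F$ with $\langle G_1,1\rangle=0$, let $\mathcal S_TG$ be the value at time $T\le1$ of the solution of $\partial_tE=\mathcal AE+G$, $E(0)=0$. The argument of Lemma 2.1 gives $\|\mathcal S_TG\|_{\mathcal H}\lesssim\|G\|_{\mathcal F}$.

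Suppose that $G$, before the Leray projection, has compact support in $(0,T/2)\times B'$. Then, for every $k$,

$$\|\mathcal S_TG\|_{\mathcal H}\le C_kT^{-C_k}\|G\|_{H^{-k}(\mathbb R^3)}.\tag{5.10}$$

Indeed, $(E(3T/4),W_0)=\int\langle G(t),W(3T/4-t)\rangle\,dt$, and (5.3) applies. It remains to use $\|e^{T\mathcal A/4}\|_{\mathcal X\to\mathcal H}\lesssim T^{-1}$.

**Corollary 5.6.** *There is $C_0$ with the following property. Let $0<T\le1$, $\log L\ge C_0T^{-5}$ and $E_0\in\mathcal H\cap\mathcal X$. There are $S,z_0\in C_c^\infty((0,T/2)\times B')$, with $S$ symmetric, such that for all $k\ge0$*

$$
\|(S,z_0)\|_{C^k}\le C_k'L^{C_0(k+1)}\|E_0\|_{\mathcal H},\qquad\|e^{T\mathcal A}E_0+\mathcal S_T(0,P\operatorname{div}S,z_0)\|_{\mathcal H}\le L^{-1}\|E_0\|_{\mathcal H}.
$$

*Proof.* Apply Theorem 5.5 on $(0,T/2)$ with $e^\tau=L^2$. By the Hahn–Banach theorem, there is a control supported in $[T/8,3T/8]\times\bar B$, of $L^2$-norm at most $L^C\|E_0\|$, for which $\|E(T/2)\|\le L^{-2}\|E_0\|$. Then $\|E(T)\|_{\mathcal H}\lesssim T^{-1}L^{-2}\|E_0\|$.

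Mollify this control in $(t,x)$ at scale $L^{-C'}$. By (5.10) with $k=2$, the final state changes by $O(T^{-C}L^{C-C'}\|E_0\|)$. Fix $C'$ large, and then $C_0$. □

## 6. Exact Controllability

A stress of size $\delta$ requires ripples of size $\delta^{1/2}$. Their linear effect is much larger than the error to be corrected. However, it oscillates, and (5.10) makes it negligible at the final time.

**Lemma 6.1.** *Let $\bar U$ be a steady state. There is $C_2$ such that, for every small $\varepsilon>0$, there is $\delta_0>0$ with the following property. Suppose that $U_0$ has the mass of $\bar U$ and $\|U_0-\bar U\|_{\mathcal H}\le\delta\le\delta_0$. Put $T=(C_0/(\varepsilon\log\delta^{-1}))^{1/5}$. Then some control (1.3) satisfies*
$$\|z\|_{L^2}\le\delta^{1/2-C_2\varepsilon},\qquad\|U(T)-\bar U\|_{\mathcal H}\le\delta^{1+\varepsilon/2}.$$

*Proof.* **Step 1.** *The profiles.* Let $L=\delta^{-\varepsilon}$ and $E_0=U_0-\bar U$, and take $(S,z_0)$ from Corollary 5.6. Use (3.1) with $A^2=C\delta L^{C_0}$ and a cutoff $\chi\in C_c^\infty((0,T/2)\times B')$ whose derivatives of order $k$ are $O(T^{-k})$. For a fixed $C_1\ge C_0$, the chain rule gives
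$$\|b_j\|_{C^k}\lesssim_kDL^{C_1k},\qquad D:=\delta^{1/2}L^{C_1}.$$
We choose $N=L^{16C_1+8}$, and take $\varepsilon$ so small that $D^3\le\delta L^{-2}$.

Call a function *oscillatory of size $r$* if it is a sum of boundedly many terms $f\,e^{iN\xi\cdot x}$, where $\xi$ lies in a fixed finite set of nonzero vectors, $\operatorname{supp}f\subset\operatorname{supp}\chi$, and $\|f\|_{C^k}\lesssim_krL^{C_1k}$. Differentiation multiplies the size by at most $N$. By integration by parts and interpolation, such a function has norm

$$O_k\big(r(L^{C_1}/N)^k\big)\quad\text{in }L^\infty(\mathbb R;H^{-k}(\mathbb R^2)),\qquad\text{for all real }k\ge0.\tag{6.1}$$

The functions $\psi$, $\zeta$ and $S_1$ are oscillatory of sizes $D/N$, $DN$ and $D^2$. Also $\|S_2\|_\infty\lesssim D^2L^{C_1}/N$. The terms of (3.3) that are linear in the profiles are
$$G=\mathcal N'(\bar U)\Psi+(0,\ \beta_2P\zeta g,\ -d\Delta\psi).$$
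The third component of $G$ vanishes. Before the Leray projection, $G$ is oscillatory of size $DN$.

**Step 2.** *Estimate on the whole interval.* Apply Lemma 2.1 to (3.3) with $U^a=\bar U+\Psi$. By (2.3) and (6.1) with $k=5/4$, the term $G$ contributes $O(DL^{2C_1}N^{-1/4})$ to the defect. By (2.2), the terms $E_0$, $z_0$ and those nonlinear in $\psi$ contribute $O(D^2)$. Hence $E=\hat U-\bar U-\Psi$ satisfies

$$\|E\|_{\mathcal E}\lesssim DL^{2C_1}N^{-1/4}+D^2.\tag{6.2}$$

**Step 3.** *Estimate at the final time.* By (3.2),
$$\partial_tE=\mathcal AE+(0,P\operatorname{div}S,z_0)+G-(0,P\operatorname{div}(S_1+S_2),0)+G',$$
where
$$G'=\mathcal N(\bar U+\Psi+E)-\mathcal N(\bar U)-\mathcal N'(\bar U)(\Psi+E)+(0,\gamma P\operatorname{div}(\nabla\psi\otimes\nabla\psi),0).$$
The only terms of $G'$ without a factor of $E$ are $\Delta(F''(\bar\phi)\psi^2/2+m\psi^3)$, which are $O(D^2/N)$ in $Y^*$. By Hölder's inequality and (6.2),
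$$\|G'\|_{\mathcal F}\lesssim D^2/N+\|E\|_{\mathcal E}\big(D+\|E\|_{\mathcal E}\big)\lesssim D^2L^{2C_1}N^{-1/4}+D^3\lesssim\delta L^{-2}.$$
The term containing $S_2$ obeys the same bound. For $G$ and $S_1$ we use (5.10) and (6.1). With Corollary 5.6, we find
$$\|E(T)\|_{\mathcal H}\le\delta L^{-1}+C\delta L^{-2}+C_kT^{-C_k}DN(L^{C_1}/N)^k .$$
Fix $k$ large in terms of $\varepsilon$. For small $\delta$, the right side is at most $2\delta L^{-1}\le\delta^{1+\varepsilon/2}$. Finally, $U(T)-\bar U=E(T)$, and (3.4) gives $\|z\|_{L^2}\lesssim DN^3$. □

**Theorem 6.2.** *Let $\bar U$ be a steady state, $T>0$ and $0<\varepsilon<1/2$. There is $\delta_0>0$ with the following property. If $U_0\in\mathcal H$ has the mass of $\bar U$ and $\delta=\|U_0-\bar U\|_{\mathcal H}\le\delta_0$, then some control (1.3) with $\|z\|_{L^2}\le\delta^{1/2-\varepsilon}$ gives $U(T)=\bar U$.*

*Proof.* We may assume $\delta>0$. Take a small $\varepsilon'$ with $C_2\varepsilon'<\varepsilon$, and put $\delta^{(i)}=\delta^{(1+\varepsilon'/2)^i}$. Apply Lemma 6.1 successively with the bounds $\delta^{(i)}$.

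The durations form a geometric sequence. Their sum is $T_*=O((\log\delta^{-1})^{-1/5})$, which is less than $T$ for small $\delta$. The concatenated control, extended by zero after $T_*$, has norm at most
$$\sum_{i\ge0}(\delta^{(i)})^{1/2-C_2\varepsilon'}\le\delta^{1/2-\varepsilon}.$$
The corresponding solution is continuous in $\mathcal H$, so $U(T_*)=\bar U$. It stays at $\bar U$ afterwards. □

**Theorem 6.3.** *Let $T>0$, let $U_0\in\mathcal H$, and let $\bar U$ be any steady state with the mass of $U_0$. There is $z\in L^2((0,T)\times\omega)$ such that the solution of (1.1)–(1.2) with $y=0$ and initial state $U_0$ satisfies $U(T)=\bar U$.*

*Proof.* Use Theorem 4.3 on $(0,T/2)$ to enter the neighborhood given by Theorem 6.2, and apply that theorem on $(T/2,T)$. □

**Theorem 6.4.** *Let $g=0$ and $T>0$, and let $\bar U$ be a uniform state at rest. Let $v_1$ be a Stokes eigenfunction with $\|v_1\|_H=1$. There is $c_1>0$ such that, for all small $\delta>0$, every control (1.3) steering $\bar U+(0,\delta v_1,0)$ to $\bar U$ at time $T$ satisfies $\|z\|_{L^2}\ge c_1\delta^{1/2}$.*

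*Proof.* We may assume that $\|z\|_{L^2}\le\delta^{1/2}$. Lemma 2.1 gives $\|U-\bar U\|_{\mathcal E}\lesssim\delta+\|z\|_{L^2}$. Since $g=0$, the only source in the Stokes equation is $-P\operatorname{div}(u\otimes u+\gamma\nabla\phi\otimes\nabla\phi)$, which is quadratic in $U-\bar U$. Hence
$$\|u(T)-\delta e^{-\nu TA_S}v_1\|_H\lesssim(\delta+\|z\|_{L^2})^2.$$
As $u(T)=0$, we get $\delta\lesssim\delta^2+\|z\|_{L^2}^2$. □

**Remark 6.5.** Both couplings are needed. If $l_c=0$, a uniform order parameter stays uniform under every control. If $\mathcal K=0$ and $g=0$, the velocity does not depend on $z$.

**Remark 6.6.** Consider the optimal control problem of [21] on a smooth domain, without pointwise constraints and with only the terminal tracking terms. Let the target be a finite-energy state with the mass of $U_0$, and let $\gamma_h$ be the Tikhonov weight of $z$. By Theorem 4.3, the optimal value tends to zero as $\gamma_h\to0$, however heavily the force is penalized. If the target is a steady state, Theorem 6.3 shows that the optimal value is $O(\gamma_h)$, so the optimal heat sources stay bounded.
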